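\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hm}{\widehat{\mu}_N}
\newcommand{\cm}{\check{\mu}_d}
\newcommand{\tm}{\widetilde{\mu}}

\title{Horvitz--Thompson estimators for functional data: a central limit theorem with two readings per curve and the exact cost of discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional central limit theorem of Cardot and Josserand for the Horvitz--Thompson estimator of a mean curve requires $d\gg n^{1/(2\beta)}$ readings of each of the $n$ sampled curves, where $\beta>1/2$ is a mean square H\"older exponent. We remove this condition by randomizing the reading times and replacing linear interpolation with a clipped multilevel reconstruction. Two readings per curve then give a central limit theorem in the space of continuous functions at rate $\surd n$, and the original limit is recovered as soon as $d\to\infty$. The H\"older condition is weakened to a series test on the modulus of continuity, which is necessary and sufficient for a bounded number of readings to be enough. For every modulus of continuity, we find the order of the smallest discretization error attainable by any procedure, adaptive or not, and show that our estimator attains it. Linear estimators cannot do so in general. For stratified sampling we obtain asymptotically exact confidence bands from a fixed number of readings.
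\end{abstract}

\noindent\textbf{keywords.} Confidence bands; Functional central limit theorem; Minimax lower bound; Modulus of continuity; Multilevel Monte Carlo; Survey sampling.

\section{Introduction}

The cost of estimating a mean curve from a network of meters is driven by the number of values transmitted, which is the number $n$ of meters queried times the number $d$ of readings per meter. Survey sampling reduces the first factor. This paper asks how small the second can be.

Cardot \& Josserand (2011, Proposition 3.3 of the arXiv version) read the sampled curves without error on a common grid, interpolate linearly, and prove a central limit theorem in the sup norm for the Horvitz--Thompson estimator. Their curves are H\"older in mean square with exponent $\beta\in(1/2,1]$, and their grid must satisfy $d/n^{1/(2\beta)}\to\infty$. Each meter thus sends more than $\surd n$ values. The theorem has been extended to noisy readings (Cardot, Degras \& Josserand, 2013) and to model-assisted estimators and high entropy designs (Cardot, Goga \& Lardin, 2013, 2014), again with dense grids. The limit theorems of Boistard \textit{et al.} (2017) and Han \& Wellner (2021) concern completely observed units. For independent curves with noisy readings, $n^{1/(2\beta)}$ is the minimax threshold for the rate $\surd n$, under common and independent reading times alike (Cai \& Yuan, 2011). Berger \textit{et al.} (2023) treat the sup norm on a common grid.

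We show that, with exact readings at well chosen times, $d=2$ is enough for a functional central limit theorem, and that any $d\to\infty$ gives the same limit as complete observation. These conclusions hold at any sampling fraction, and for every mean square modulus of continuity $\omega$ such that
\begin{equation}\label{test}
\sum_{j\ge1}\Big\{\frac1j\sum_{\ell\ge j}2^{\ell/2}\omega(2^{-\ell})\Big\}^{2/3}<\infty .
\end{equation}
When this series diverges, no procedure with a bounded average number of readings is uniformly $\surd n$-consistent. This follows from matching upper and lower bounds on the discretization error, with constants that do not depend on $\omega$.

The construction rests on known ideas. Sampling fine scales less often than coarse ones is the multilevel method developed for parametric integration by Heinrich \& Sindambiwe (1999); see Heinrich (2024) for Sobolev classes. This is the work closest to ours. It treats classical smoothness classes, and already exhibits a change of regime at smoothness equal to half the dimension of the parameter. Drawing the level at random is the device of Rhee \& Glynn (2015), and Hoel \& Krumscheid (2019) give scalar central limit theorems for multilevel estimators. Clipping is standard in robust mean estimation (Lugosi \& Mendelson, 2019), and our grouping of levels is that of generic chaining (Talagrand, 2014). Our contribution is the design-based functional limit theorem under second moment conditions on the increments, the criterion (\ref{test}), and an allocation of the readings whose error has optimal order for every modulus.

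\section{Notation, estimators and basic properties}

Each unit $k$ of $U=\{1,\dots,N\}$ carries a deterministic curve $Y_k\in C[0,1]$. A sample $s$ of fixed size $n\ge3$ is drawn with inclusion probabilities $\pi_k>0$. With $w_k=(N\pi_k)^{-1}$, put
\[
\mu_N=\frac1N\sum_{k\in U}Y_k,\qquad \hm=\sum_{k\in s}w_kY_k,\qquad X_N=\surd n\,(\hm-\mu_N).
\]
The estimator $\hm$ needs complete curves and serves as a benchmark. We write $\|\cdot\|$ for the sup norm, $Y(t)=\{Y_k(t)\}_{k\in U}$, and $|x|_m=(N^{-1}\sum_{k}|x_k|^m)^{1/m}$ for $x\in\mathbb R^U$.

For $\ell\in\N=\{0,1,\dots\}$, let $\Pi_\ell f$ be the linear interpolant of $f$ at the multiples of $2^{-\ell}$, and let $\Pi_{-1}f=0$. A \emph{probe} of level $\ell\ge1$ is a pair $e=(x,y)$, where $x\in(0,1)$ is an odd multiple of $2^{-\ell}$ and $y=x\pm2^{-\ell}$. We set
\[
D_ef=f(x)-f(y),\qquad \varphi_e(t)=\tfrac12(1-2^\ell|t-x|)_+ .
\]
Level $0$ has two probes, one with $D_ef=f(0)$ and $\varphi_e(t)=1-t$, the other with $D_ef=f(1)$ and $\varphi_e(t)=t$. If $E_\ell$ is the set of probes of level $\ell$, the Faber--Schauder expansion reads
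\begin{equation}\label{schauder}
\Pi_\ell f-\Pi_{\ell-1}f=\sum_{e\in E_\ell}(D_ef)\varphi_e,\qquad \varphi_e\ge0,\qquad\sum_{e\in E_\ell}\varphi_e\le1 .
\end{equation}

A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(h)/h$ is nonincreasing. Every nonzero modulus of continuity on an interval is within a factor two of such a function. Put $z_\ell=2^{\ell/2}\omega(2^{-\ell})$, group the levels into blocks $A_i=\{\ell:2^i\le\ell+1<2^{i+1}\}$, $i\in\N$, and define
\[
\Phi(\cL)=\sum_{i\ge0}2^{i/3}\Big(\sum_{\ell\in A_i\cap\cL}z_\ell\Big)^{2/3},\qquad\cL\subset\N .
\]
This set function is increasing and subadditive, and $\sum_{\ell\in\cL}z_\ell\le\Phi(\cL)^{3/2}$. By Cauchy condensation and the subadditivity of $x^{2/3}$, condition (\ref{test}) is equivalent to $\Phi(\N)<\infty$.

Let $d\ge2$ readings per curve be allowed. If $d\le3$, set $b=-1$ and $q=1$. Otherwise let $b$ be the largest integer with $2^b+1\le d/2$, and let $q=\lfloor d/4\rfloor$. In both cases $2^b$ and $q$ lie between $d/8$ and $d$. Set
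\[
L=\lceil\log_2(nd/\log n)\rceil,\qquad\cL_N=\{b+1,\dots,L\},\qquad\Phi=\Phi(\cL_N).
\]
For $\ell\in A_i\cap\cL_N$ and $e\in E_\ell$, define
\begin{equation}\label{alloc}
Z_i=\sum_{\ell\in A_i\cap\cL_N}z_\ell,\qquad\Phi_i=2^{i/3}Z_i^{2/3},\qquad a_\ell=\frac{\Phi_i}{\Phi}\,\frac{z_\ell}{Z_i},\qquad p_e=\frac{a_\ell}{\#E_\ell}.
\end{equation}
The $p_e$ sum to one. For such a probe $e$, let $c_{ke}$ be the point of $[-M_i,M_i]$ nearest to $D_eY_k/p_e$, where
\[
M_i=2^{-i}\Phi_i(nq\Phi)^{1/2}.
\]

Each sampled curve is read at the multiples of $2^{-b}$ if $b\ge0$. It is also read at $q$ probes $e_{k1},\dots,e_{kq}$, drawn from the law $(p_e)$ independently of each other, across units, and of $s$. This takes at most $d$ readings. Writing $\zeta_{kj}=c_{ke}\varphi_e$ with $e=e_{kj}$, we define the reconstructed curves and the estimator by
\begin{equation}\label{est}
\check Y_k=\Pi_bY_k+\frac1q\sum_{j=1}^q\zeta_{kj},\qquad\cm=\sum_{k\in s}w_k\check Y_k .
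\end{equation}
Without clipping, $\check Y_k$ would be unbiased for $\Pi_LY_k$, by (\ref{schauder}). The accuracy of $\cm$ is governed by
\[
r_N=\{\Phi(\cL_N)^3/(nd)\}^{1/2}.
\]

\section{Asymptotic properties}
\subsection{Assumptions}

The curves, the design and $d$ may depend on $N$, and $n\to\infty$ with $N$. The positive constants $\lambda$, $C_1$, $C_2$ and $\delta$ are fixed. For $m\in\{2,4\}$, let $\cY_m$ be the class of populations such that
\[
|Y(0)|_m\le C_2\,\omega(1),\qquad|Y(t)-Y(t')|_m\le C_2\,\omega(|t-t'|)\quad(t\ne t').
\]

\noindent\textit{Assumption} 1. For all $k\in U$ and $x\in\mathbb R^U$, $\pi_k\ge\lambda n/N$ and $\mathrm{var}(\sum_{k\in s}w_kx_k)\le C_1|x|_2^2/n$.

\medskip\noindent\textit{Assumption} 2. For all $k\in U$, $\pi_k\ge\lambda$.

\medskip\noindent\textit{Assumption} 3. The population belongs to $\cY_2$.

\medskip\noindent\textit{Assumption} 4. The modulus $\omega$ satisfies (\ref{test}).

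\medskip\noindent\textit{Assumption} 5. The finite-dimensional distributions and the covariances of $X_N$ converge to those of a centred Gaussian process $X$.

\medskip\noindent\textit{Assumption} 6. For all $t$ and $t'$, $\sup_N|Y(t)|_{2+\delta}<\infty$ and $nN^{-1}\sum_{k\in U}w_kY_k(t)Y_k(t')$ has a limit $\kappa(t,t')$.

\medskip
The design conditions of Cardot \& Josserand, $\pi_k\ge\lambda$ and $\max_{k\ne l}|\pi_{kl}-\pi_k\pi_l|=O(1/n)$, imply Assumptions 1 and 2, as one sees by expanding the variance. Their regularity condition implies Assumptions 3 and 4 with the single choice $\omega(h)=h^{1/2}\{5+\log(1/h)\}^{-2}$. Hence (\ref{est}) can be computed without knowing $\beta$ or the H\"older constant. Assumption 5 is their hypothesis of scalar asymptotic normality, in the form in which their proof uses it. Assumption 6 is needed only for fixed $d$. Under Assumptions 1, 3 and 4, the limit $\kappa$ always exists along subsequences, by the Arzel\`a--Ascoli theorem.

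\subsection{Consistency}

\begin{proposition}\label{upper}
Let Assumptions 1 and 3 hold. There is a constant $C$, depending only on $\lambda$, $C_1$ and $C_2$, such that for all $d\ge2$,
\[
\E\|\cm-\hm\|\le C\Big(r_N+n^{-1/2}\sum_{\ell>b}z_\ell\Big),\qquad
\surd n\,\E\|\cm-\mu_N\|\le C\,\Phi(\N)^{3/2}.
\]
If Assumption 2 also holds, then $\E\|\cm-\hm\|\le Cr_N$.
\end{proposition}

Under Assumption 4, two readings per curve therefore give the parametric rate in the sup norm.

\subsection{Asymptotic normality}

The next proposition is our main limit theorem. It does not use Assumption 2, so the sampling fraction may tend to zero.

\begin{proposition}\label{clt}
Let Assumptions 1, 3, 4 and 5 hold.

\textup{(a)} If $d\to\infty$, however slowly, then $\surd n\,(\cm-\mu_N)\to X$ in distribution in $C[0,1]$.

\textup{(b)} If $d\ge2$ is fixed and Assumption 6 holds, then $\surd n\,(\cm-\mu_N)\to X+W_d$ in distribution in $C[0,1]$. Here $W_d$ is a continuous centred Gaussian process, independent of $X$, with covariance
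\[
\frac1q\Big[\sum_{\ell>b}\sum_{e\in E_\ell}\frac{\E(D_eG)^2}{p_e^\infty}\varphi_e(t)\varphi_e(t')-\E\{(G-\Pi_bG)(t)\,(G-\Pi_bG)(t')\}\Big],
\]
where $G$ is a centred process with covariance $\kappa$, and $p_e^\infty$ is given by (\ref{alloc}) with $L=\infty$.
\end{proposition}

Part (a) gives the limit obtained by Cardot \& Josserand, under weaker conditions on the design and on the curves, with $d\to\infty$ in place of $d/n^{1/(2\beta)}\to\infty$. The common deterministic grid has to be abandoned for this. If it has a gap of length $h$, it cannot distinguish the null population from one whose curves all equal a tent of height $C_2\,\omega(h/2)$ on that gap.

\subsection{Optimality}

A \emph{procedure with budget} $B$ knows the sample and the weights, and may use external randomization. It reads at most $B$ values $Y_k(t)$, $k\in U$, choosing each pair $(k,t)$ measurably in the light of the earlier readings, and returns $\tm\in C[0,1]$. The budget may be shared among the curves in any way. The design is held fixed as the population varies.

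\begin{proposition}\label{lower}
Let Assumption 1 hold and let $\nu>0$. There are $c>0$ and $n_0$, depending only on $\lambda$, $C_1$, $C_2$ and $\nu$, with the following property. If $n\ge n_0$, $2\le d\le n^\nu$ and $0<\rho\le cr_N$, then for every procedure with budget $nd$ there is a population in $\cY_4\subset\cY_2$ for which
\[
\Pa(\|\tm-\mu_N\|\ge\rho)\ge\frac1{20},\qquad\Pa(\|\hm-\mu_N\|\ge\rho/2)\le\frac1{50}.
\]
\end{proposition}

Call a sequence of procedures \emph{$\surd n$-consistent} if $\surd n\,\|\tm-\mu_N\|$ is bounded in probability, uniformly over $\cY_2$. Call it \emph{lossless} if the bounded Lipschitz distance between the laws of $\surd n\,(\tm-\mu_N)$ and $X_N$ tends to zero, uniformly over $\cY_2$.

\begin{proposition}\label{iff}
Let Assumption 1 hold and let $\omega$ be any modulus.

\textup{(a)} There are $\surd n$-consistent procedures with budget $O(n)$ if and only if (\ref{test}) holds. In that case $\check\mu_2$ is one of them.

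\textup{(b)} Let Assumption 2 hold and let $2\le d\le n^\nu$. Then, over procedures with budget $nd$,
\[
\inf_{\tm}\ \sup_{\cY_2}\ \E\|\tm-\hm\|\asymp r_N .
\]
Lossless procedures with this budget exist if and only if $d/\Phi(\cL_N)^3\to\infty$. In that case $\cm$ is one of them.
\end{proposition}

Neither the second reading nor the nonlinearity of (\ref{est}) can be dispensed with. Call a procedure \emph{linear} if it chooses its pairs $(k,t)$ without looking at the curves and, given $s$ and the randomization, its output is linear in the values read.

\begin{proposition}\label{linear}
\textup{(a)} Procedures with budget $n$ that read no curve twice are not $\surd n$-consistent, whatever the modulus.

\textup{(b)} Let Assumption 2 hold and let $\omega(h)=h^\beta$ with $1/2<\beta<1$. If linear procedures with budget $nd$ satisfy $\sup_{\cY_2}\surd n\,\E\|\tm-\mu_N\|=O(1)$, then $d\ge cn^{(1-\beta)/(2\beta)}$ for some $c>0$ and all large $n$.
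\end{proposition}

\section{Stratified sampling designs}

Let $U$ be split into a fixed number of strata $U_h$, of sizes $N_h\ge\lambda N$. Independent simple random samples $s_h$ of sizes $n_h$ are drawn without replacement, with $f_h=n_h/N_h\ge\lambda n/N$. The usual variance formula gives Assumption 1.

For fixed $d$, a confidence band must account for both $X$ and $W_d$. We imitate the variance estimator of two-stage sampling (S\"arndal \textit{et al.}, 1992, Ch.~4). Let $\bar Y_h$ be the average of the $\check Y_k$ over $s_h$, let $\epsilon_k$ and $\epsilon_k'$ be independent random signs, and put
\[
X^*=\surd n\sum_h\sum_{k\in s_h}w_k\Big\{(1-f_h)^{1/2}\epsilon_k(\check Y_k-\bar Y_h)+\Big(\frac{f_h}{2q}\Big)^{1/2}\epsilon_k'(\zeta_{k1}-\zeta_{k2})\Big\}.
\]
The second term is omitted when $q=1$. Let $\widehat c_\alpha$ be the $1-\alpha$ quantile of $\|X^*\|$ given the data, which can be found by simulating the signs.

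\begin{proposition}\label{bands}
For these designs, let Assumptions 3--6 hold, let $d\ge2$ be fixed, and suppose that $X+W_d$ is not identically zero. If $d\ge8$ or $n/N\to0$, then for every $\alpha\in(0,1)$,
\[
\Pa\big\{|\cm(t)-\mu_N(t)|\le n^{-1/2}\widehat c_\alpha\ \text{ for all }t\in[0,1]\big\}\to1-\alpha .
\]
\end{proposition}

\section{An illustration with classical moduli}

When $z_\ell$ is nonincreasing, (\ref{test}) reduces to $\sum_\ell z_\ell^{2/3}<\infty$, that is, to
\[
\int_0^1\omega(h)^{2/3}h^{-4/3}\,dh<\infty .
\]
Let $2\le d\le n^\nu$. For $\omega(h)=h^\beta$, summing geometric series gives $r_N\asymp d^{-\beta}(\log d/n)^{1/2}$ if $\beta>1/2$, and $r_N\asymp\{\log n/(nd)\}^\beta$ if $\beta<1/2$. These two regimes correspond to those of Heinrich \& Sindambiwe (1999).

Between them lie the moduli $\omega_\gamma(h)=h^{1/2}\{1+2|\gamma|+\log(1/h)\}^{-\gamma}$, for which $\Phi(\cL_N)\asymp\sum_{b<\ell\le L}(\ell+1)^{-2\gamma/3}$. Table~\ref{tab} lists the thresholds given by Proposition~\ref{iff}(b). For $1<\gamma\le3/2$, the complete-data process $X_N$ is tight by (\ref{tight}) below, and yet no bounded number of readings gives the rate $\surd n$.

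\begin{table}[h]
\centering
\caption{Lossless estimation is possible if and only if $d$ divided by the entry tends to infinity.}\label{tab}
\medskip
\begin{tabular}{lll}
Modulus & Common deterministic grid & Best procedure\\[2pt]
$h^\beta$, $\ 1/2<\beta\le1$ & $n^{1/(2\beta)}$ & $1$\\
$\omega_\gamma$, $\ \gamma>3/2$ & $n(\log n)^{-2\gamma}$ & $1$\\
$\omega_\gamma$, $\ \gamma=3/2$ & $n(\log n)^{-3}$ & $(\log\log n)^3$\\
$\omega_\gamma$, $\ \gamma<3/2$ & $n(\log n)^{-2\gamma}$ & $(\log n)^{3-2\gamma}$\\
$h^\beta$, $\ 0<\beta<1/2$ & $n^{1/(2\beta)}$ & $n^{1/(2\beta)-1}\log n$
\end{tabular}
\end{table}

\section{Concluding remarks}

The scheme saves transmitted values but does not lower the time resolution of the meters, which must be able to report the value at any requested point of a fine grid. It also relies on exact readings, since measurement error would swamp the small differences $D_eY_k$. There is thus no conflict with the lower bounds known for noisy data.

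Our lower bounds are worst-case statements, in which the unfavourable population may change with $N$. The constants have not been optimized, and we have not studied finite-sample behaviour. Multiplying $\omega$ by a constant rescales the clipping levels without changing any limit, and a data-driven choice of this scale would be useful in practice.

\appendix
\section*{Appendix: proofs}

The constants $C$ and $c$ may change from line to line. We use a consequence of Bernstein's inequality (van der Vaart \& Wellner, 1996, Lemmas 2.2.9 and 2.2.10). If each of $T_1,\dots,T_J$, $J\ge2$, has variance at most $V$ and is a sum of independent centred variables bounded by $M$, then
\begin{equation}\label{bern}
\E\max_j|T_j|\le C\{(V\log J)^{1/2}+M\log J\}.
\end{equation}
For centred Gaussian variables this holds with $M=0$. We also note that, by (\ref{alloc}) and $\Phi_i^3=2^iZ_i^2$,
\begin{equation}\label{ident}
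V_i:=\sum_{\ell\in A_i\cap\cL_N}\frac{z_\ell^2}{a_\ell}=2^{-i}\Phi_i^2\Phi,\qquad\frac{V_i}{M_i}=\frac{2^iM_i}{nq}=\Phi_i\Big(\frac{\Phi}{nq}\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{upper}]
Assumption 3 gives $|D_eY|_2^2\le Cz_\ell^2/\#E_\ell$ for $e\in E_\ell$. By (\ref{schauder}) and Assumption 1, for $j\ge-1$,
\begin{equation}\label{tight}
\E\|X_N-\Pi_jX_N\|\le\sum_{\ell>j}\Big\{\sum_{e\in E_\ell}\E(D_eX_N)^2\Big\}^{1/2}\le C\sum_{\ell>j}z_\ell .
\end{equation}
Put $\chi=0$ if Assumption 2 holds and $\chi=1$ otherwise. For finitely many nonnegative vectors $x^e$,
\begin{equation}\label{htmax}
\E\max_e\sum_{k\in s}w_kx^e_k\le C\max_e|x^e|_1+C\chi\Big(n^{-1}\sum_e|x^e|_2^2\Big)^{1/2}.
\end{equation}
For $\chi=1$ this follows by centring and using Assumption 1. For $\chi=0$ it follows from $w_k\le(\lambda N)^{-1}$.

Let $\zeta^i_{kj}$ equal $\zeta_{kj}$ if the level of $e_{kj}$ is in $A_i$, and zero otherwise. Then
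\begin{equation}\label{decomp}
\cm-\hm=\sum_iS_i-(\hm-\Pi_L\hm),
\end{equation}
where $i$ ranges over the blocks that meet $\cL_N$ and
\[
S_i=\frac1q\sum_{k\in s}\sum_{j=1}^qw_k\zeta_{kj}^i-\sum_{\ell\in A_i\cap\cL_N}\sum_{e\in E_\ell}(D_e\hm)\varphi_e .
\]

We first bound the bias due to clipping. The coefficient of $\varphi_e$ in $\E(S_i\mid s)$ is at most $\sum_{k\in s}w_kx_k^e$ in absolute value, where
\[
x_k^e=|D_eY_k-p_ec_{ke}|\le\min\{|D_eY_k|,\ (D_eY_k)^2/(p_eM_i)\}.
\]
At level $\ell$ we have $|x^e|_1\le Cz_\ell^2/(a_\ell M_i)$ and $\sum_{e\in E_\ell}|x^e|_2^2\le Cz_\ell^2$. Applying (\ref{schauder}) and (\ref{htmax}) level by level gives
\[
\E\|\E(S_i\mid s)\|\le C(V_i/M_i+\chi n^{-1/2}Z_i).
\]

Given $s$, the value of $S_i-\E(S_i\mid s)$ at any point is a sum of independent centred terms bounded by $2M_i/(\lambda nq)$. Its variance is at most $\widehat V_i/(\lambda nq)$, where
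\[
\widehat V_i=\sum_{\ell\in A_i\cap\cL_N}\ \max_{e\in E_\ell}\ \sum_{k\in s}w_kp_ec_{ke}^2 .
\]
Since $p_ec_{ke}^2\le\min\{(D_eY_k)^2/p_e,\ M_i|D_eY_k|\}$, inequality (\ref{htmax}) gives $\E\widehat V_i\le C(V_i+\chi n^{-1/2}M_iZ_i)$. The process is piecewise linear with $J$ knots, where $\log J\le C2^i$. By (\ref{bern}) and the inequality $2(xy)^{1/2}\le x+y$,
\begin{equation}\label{fluct}
\E\|S_i-\E(S_i\mid s)\|\le C\Big\{\Big(\frac{2^i\E\widehat V_i}{nq}\Big)^{1/2}+\frac{2^iM_i}{nq}\Big\}\le C\Big(\frac{\E\widehat V_i}{M_i}+\frac{2^iM_i}{nq}\Big).
\end{equation}
Together with (\ref{ident}), these bounds yield
\begin{equation}\label{block}
\surd n\,\E\|S_i\|\le C\{\Phi_i(\Phi/q)^{1/2}+\chi Z_i\}.
\end{equation}

For the last term of (\ref{decomp}), observe that $\mu_N$ has modulus at most $C\omega$, and that so has $\hm$ under Assumption 2. Using (\ref{tight}) when $\chi=1$, we get
\begin{equation}\label{tail}
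\E\|\hm-\Pi_L\hm\|\le C\omega(2^{-L})+C\chi n^{-1/2}\sum_{\ell>L}z_\ell,\qquad\omega(2^{-L})^2\le C\,\frac{\Phi(\{L\})^3}{nd},
\end{equation}
where the series is omitted if $\chi=0$. The second inequality holds because $\Phi(\{L\})^3\ge(L+1)2^{L-1}\omega(2^{-L})^2$ and $(L+1)2^L\ge cnd$.

Summing (\ref{block}) over $i$ and adding (\ref{tail}) proves both bounds on $\E\|\cm-\hm\|$. The bound on $\E\|\cm-\mu_N\|$ then follows from (\ref{tight}) with $j=-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{clt}]
Since $\sum z_\ell<\infty$, inequality (\ref{tight}) approximates $X_N$, uniformly in $N$, by finite-dimensional sequences that are bounded in probability. Hence $X_N$ is tight, and $X_N\to X$ in $C[0,1]$. If $d\to\infty$, then $b\to\infty$ and $nr_N^2\le\Phi(\N)^3/d\to0$. Proposition~\ref{upper} now gives (a).

For (b) we use the following law of large numbers:
\begin{equation}\label{lln}
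\sup_N|x|_{1+\delta/2}<\infty\quad\Longrightarrow\quad\E\Big|\sum_{k\in s}w_kx_k-\frac1N\sum_{k\in U}x_k\Big|\to0 .
\end{equation}
Indeed, the terms with $|x_k|\le n^{1/4}$ contribute $O(n^{-1/4})$ by Assumption 1, and the others contribute $O(n^{-\delta/8})$ by unbiasedness.

Fix $m$, and consider the finitely many probes whose level exceeds $b$ and lies in $A_0\cup\dots\cup A_m$. For these, $p_e\to p_e^\infty>0$ and $M_i\asymp\surd n$. Removing the clipping changes the coefficient of $\varphi_e$ in $\surd n\,S_i$ by a variable whose mean absolute value is at most
\[
\surd n\,|D_eY|_{2+\delta}^{2+\delta}\,(p_eM_i)^{-1-\delta}=O(n^{-\delta/2}).
\]
Without clipping, and given $s$, the vector of these coefficients is a sum over $k\in s$ of independent centred vectors. Its covariance matrix has entries
\[
\frac nq\sum_{k\in s}w_k^2\big\{1_{e=e'}(D_eY_k)^2/p_e-D_eY_k\,D_{e'}Y_k\big\}.
\]
As $nw_k\le1/\lambda$, Assumption 6 and (\ref{lln}) show that these converge in probability to
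\[
q^{-1}\E\{1_{e=e'}(D_eG)^2/p_e^\infty-D_eG\,D_{e'}G\}.
\]
The conditional Lyapunov sum is at most $C\sum_e\sum_{k\in s}(\surd n\,w_k|D_eY_k|)^{2+\delta}$, which has expectation $O(n^{-\delta/2})$. The conditional law of the coefficients therefore converges in probability to a fixed Gaussian law. Since $X_N$ is a function of $s$,
\[
\big(X_N,(\surd n\,S_i)_{i\le m}\big)\to\big(X,(W^i)_{i\le m}\big)
\]
in distribution, where $(W^i)$ is a jointly Gaussian sequence independent of $X$.

By (\ref{block}), $\surd n\,\E\|S_i\|$ is bounded by a summable sequence that does not depend on $N$. Fatou's lemma gives $\sum_i\E\|W^i\|<\infty$, so $W_d=\sum_iW^i$ is continuous. Its covariance is as stated, by (\ref{schauder}) and because $\E\{G(t)-G(t')\}^2\le C\omega(|t-t'|)^2$ implies $\Pi_jG(t)\to G(t)$ in mean square. Finally $\Phi(\{L\})\to0$, so (\ref{tail}) shows that the last term of (\ref{decomp}) is $o_P(n^{-1/2})$. Letting $m\to\infty$ and using Theorem 4.2 of Billingsley (1968) proves (b).
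\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
We average over a Gaussian population, a classical method in information-based complexity (Traub \textit{et al.}, 1988). Step 1 is in the spirit of the discretization of moduli by Oskolkov (1977). The second moment calculation in Step 4 is of the kind used to detect a path in a tree (Arias-Castro \textit{et al.}, 2008).

\smallskip\noindent\textit{Step 1: choice of levels.}
Fix a positive integer $k_0$, to be chosen in Step 5. The set $\cL_0=\{b+k_0+1,\dots,L\}$ is nonempty for large $n$. Since $z_\ell\le\surd2\,z_{\ell+1}$, subadditivity gives $\Phi(\cL_N)\le(1+k_02^{k_0/3})\Phi(\cL_0)$. Let
\[
\mathcal G=\{\ell\in\cL_0:\ z_{\ell'}\le2^{|\ell-\ell'|/4}z_\ell\ \text{ for all }\ell'\in\cL_0\}.
\]
For $\ell\in\cL_0$, let $\ell^*$ maximize $2^{-|\ell-\ell'|/4}z_{\ell'}$ over $\ell'\in\cL_0$. Then $z_\ell\le2^{-|\ell-\ell^*|/4}z_{\ell^*}$, and $\ell^*\in\mathcal G$ by the triangle inequality. On $\mathcal M_{ij}=\{\ell\in\cL_0:\ell^*\in A_i,\ \ell-\ell^*=j\}$, the map $\ell\mapsto\ell^*$ is injective and $\ell+1<2^{i+1}(1+|j|)$. Hence
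\[
\Phi(\mathcal M_{ij})\le C(1+|j|)^{1/3}2^{-|j|/6}\,2^{i/3}\Big(\sum_{\ell\in A_i\cap\mathcal G}z_\ell\Big)^{2/3}.
\]
Summing over $i\in\N$ and $j\in\mathbb Z$ gives $\Phi(\cL_0)\le C\Phi(\mathcal G)$. Let $\cL_1$ consist of the even or of the odd elements of $\mathcal G$, chosen so that $\Phi(\cL_1)\ge\Phi(\mathcal G)/2$.

For the rest of this proof, $Z_i$, $\Phi_i$, $\Phi$, $a_\ell$ and $V_i$ are computed with $\cL_1$ in place of $\cL_N$. Then $r=\{\Phi^3/(nd)\}^{1/2}$ satisfies $r\ge c(k_0)r_N$. Put $\cL_2=\{\ell\in\cL_1:a_\ell\ge2^{\ell-L-2}\}$, so that $\sum_{\ell\in\cL_2}a_\ell\ge1/2$. No constant in Steps 2--4 depends on $k_0$.

\smallskip\noindent\textit{Step 2: a random population.}
Let $\psi$ interpolate linearly the values $0,-\frac12,1,-\frac12,0$ at $0,\frac14,\frac12,\frac34,1$. It is orthogonal to affine functions, and $\int\psi^2=1/6$. Let $\mathcal V_\ell$ be the set of dyadic intervals of length $2^{-\ell}$, and let $\mathcal V=\bigcup_{\ell\in\cL_2}\mathcal V_\ell$. For $v\in\mathcal V$, let $\psi_v$ be $\psi$ transported affinely to $v$ and extended by zero. Distinct levels in $\cL_2$ differ by at least two, so $\psi_v$ is affine on every shorter interval of $\mathcal V$. The $\psi_v$ are therefore orthogonal.

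Put $\sigma_\ell=\omega(2^{-\ell})$ and $\tau_\ell=z_\ell(4nda_\ell)^{-1/2}$, and write $\sigma_v$ and $\tau_v$ for their values at the level of $v$. For $\ell\in\cL_2$,
\begin{equation}\label{ratio}
\frac{2^{k_0-4}}{n}\le\frac{\tau_\ell^2}{\sigma_\ell^2}=\frac{2^\ell}{4nda_\ell}\le\frac{2}{\log n}.
\end{equation}
With independent standard normal variables $\eta_v$ and $\xi_{kv}$, independent of $s$, define
\[
g=\sum_{v\in\mathcal V}\tau_v\eta_v\psi_v,\qquad Y_k=g+\sum_{v\in\mathcal V}\sigma_v\xi_{kv}\psi_v .
\]

We have $\#\mathcal V\le4n^{1+\nu}$ and $N\ge n$. By Markov's inequality with moments of high order, $\Pa(N^{-1}\sum_k\xi_{kv}^4>4)=O(N^{-j})$ for every $j$. Thus, for large $n$, with probability at least $0.99$ all $v$ satisfy $|\eta_v|\le C(\log n)^{1/2}$ and $|\xi_{\cdot v}|_4^4\le4$. On this event (\ref{ratio}) gives, with $h=|t-t'|$,
\[
|Y(t)-Y(t')|_4\le C\sum_{\ell\in\cL_2}\sigma_\ell\min(1,2^\ell h).
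\]
Each term of the sum is at most $\omega(h)$, because $\omega$ is a modulus. For $\ell<\ell'$ in $\mathcal G$,
\[
\sigma_{\ell'}\le2^{-(\ell'-\ell)/4}\sigma_\ell,\qquad2^\ell\sigma_\ell\le2^{-(\ell'-\ell)/4}\,2^{\ell'}\sigma_{\ell'} .
\]
The terms thus decay geometrically on both sides of $2^\ell h=1$, and the sum is at most $C\omega(h)$. As $Y(0)=0$, there is a constant $\theta_0>0$ such that, on this event, $\theta Y\in\cY_4$ for all $0<\theta\le\theta_0$.

Applying the Gaussian case of (\ref{bern}) block by block, and then (\ref{ident}), gives
\[
\E\|g\|\le C\sum_i\{2^iV_i/(nd)\}^{1/2}=Cr .
\]
Put $\widehat w=\sum_{k\in s}w_k$, so that $\E|\widehat w-1|\le Cn^{-1/2}$. Given $s$, each of $\mu_N-g$ and $\hm-\widehat wg$ has independent centred Gaussian coefficients on the $\psi_v$, with variances at most $C\sigma_v^2/n\le C2^{-k_0}\tau_v^2$. The same block bound therefore gives
\begin{equation}\label{noise}
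\E\|\mu_N-g\|+\E\|\hm-\mu_N\|\le C(2^{-k_0/2}+n^{-1/2})\,r .
\end{equation}

\smallskip\noindent\textit{Step 3: the posterior law.}
Condition on $s$ and on the external randomization. Each reading is a linear functional of the Gaussian vector $(\eta,\xi)$, and the functional is determined by the earlier readings. By induction on their number, the conditional law of $(\eta,\xi)$ given the readings is the same as if the realized pairs $(k,t)$ had been fixed in advance.

Let $D=\mathrm{diag}(\tau_v/\sigma_v)$. For fixed pairs, the readings of curve $k$ amount to observing $P_k(D\eta+\xi_k)$, where $P_k$ is an orthogonal projection of $\mathbb R^{\mathcal V}$ whose rank is at most the number of these readings. The posterior law of $\eta$ is thus Gaussian, with covariance
\[
\Gamma=(I+DPD)^{-1},\qquad P=\sum_kP_k,\qquad\mathrm{tr}\,P\le nd .
\]
In the order of symmetric matrices, $I-DPD\le\Gamma\le I$. The equality in (\ref{ratio}) now gives
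\begin{equation}\label{info}
\sum_{\ell\in\cL_2}a_\ell2^{-\ell}\sum_{v\in\mathcal V_\ell}\Gamma_{vv}\ \ge\ \sum_{\ell\in\cL_2}a_\ell-\frac{\mathrm{tr}\,P}{4nd}\ \ge\ \frac14 .
\end{equation}

\smallskip\noindent\textit{Step 4: the size of the posterior fluctuations.}
Fix such a matrix $\Gamma$. Let $R=\sum_v\tau_v\eta_v'\psi_v$ with $\eta'\sim N(0,\Gamma)$, so that $R$ has the centred posterior law of $g$. Put $F(x)=\|\sum_v\tau_v(\Gamma x)_v\psi_v\|$, and let $\eta^\circ$ be standard normal in $\mathbb R^{\mathcal V}$. Since $\Gamma^2\le\Gamma$, the vector $\eta'$ is distributed as $\Gamma\eta^\circ$ plus an independent centred vector. By Jensen's inequality, $\E\|R\|^2\ge\E F(\eta^\circ)^2$.

For $\ell\in A_i\cap\cL_2$, put $m_\ell=\{2^iz_\ell/(8Z_i)\}^{1/2}$. Then
\begin{equation}\label{plant}
\sum_{\ell\le j}m_\ell^2\le\frac{j+1}4,\qquad\tau_\ell m_\ell=\frac{a_\ell\,r}{\surd32},
\end{equation}
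where the equality uses $(a_\ell\Phi)^3=2^iz_\ell^3/Z_i$. Let $m(t)\in\mathbb R^{\mathcal V}$ have coordinates $m_\ell\psi_v(t)$, $v\in\mathcal V_\ell$. Let $t^*$ be uniform on $[0,1]$ and independent of $\eta^\circ$. The law of $\eta^\circ+m(t^*)$ has density
\[
f(x)=\int_0^1\exp\{\langle m(t),x\rangle-\langle m(t),m(t)\rangle/2\}\,dt
\]
with respect to that of $\eta^\circ$. Only levels with $2^{-\ell}\ge|t-t'|$ contribute to $\langle m(t),m(t')\rangle$, and each contributes at most $m_\ell^2$. By (\ref{plant}),
\[
\E f(\eta^\circ)^2=\iint e^{\langle m(t),m(t')\rangle}\,dt\,dt'\le e^{1/4}\iint|t-t'|^{-1/(4\log2)}\,dt\,dt'<\infty .
\]
The Cauchy--Schwarz inequality gives $\E F\{\eta^\circ+m(t^*)\}\le C(\E\|R\|^2)^{1/2}$.

For a bound in the other direction, replace the sup norm in $F$ by the value at $t^*$. The term in $\eta^\circ$ has mean zero. Orthogonality of the $\psi_v$, (\ref{plant}) and (\ref{info}) then yield
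\[
\E F\{\eta^\circ+m(t^*)\}\ge\frac16\sum_{\ell\in\cL_2}\tau_\ell m_\ell2^{-\ell}\sum_{v\in\mathcal V_\ell}\Gamma_{vv}\ge\frac{r}{24\surd32}.
\]
Hence $\E\|R\|^2\ge cr^2$ with an absolute constant.

The Gaussian Poincar\'e inequality gives $\mathrm{var}\|R\|\le\sup_t\E R(t)^2\le(\pi/2)(\E\|R\|)^2$. It follows that $\E\|R\|\ge4\rho_0$, where $\rho_0=c_0r$ and $c_0>0$ is absolute. By the Paley--Zygmund inequality, $\Pa(\|R\|\ge2\rho_0)\ge(4+2\pi)^{-1}>1/11$. By Anderson's inequality, translating a symmetric convex set cannot increase its centred Gaussian measure. Applying this conditionally on the readings, we obtain for every procedure
\begin{equation}\label{bayes}
\Pa(\|\tm-g\|\ge2\rho_0)\ge1/11 .
\end{equation}

\smallskip\noindent\textit{Step 5: choice of a population.}
Choose $k_0$, and then $n_0$, so that (\ref{noise}) is at most $10^{-4}\rho_0$. Let $\rho=\theta\rho_0$ with $0<\theta\le\theta_0$; this covers all $\rho\le cr_N$. A procedure run on $\theta Y$, with its output divided by $\theta$, is a procedure for $Y$. For the random population $\theta Y$, (\ref{bayes}) and (\ref{noise}) therefore give
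\[
\Pa(\|\tm-\mu_N\|\ge\rho)\ge1/11-10^{-4}.
\]
With probability at least $0.98$, this population lies in $\cY_4$ and satisfies $\E(\|\hm-\mu_N\|\mid Y)\le\rho/100$. Since $1/11-10^{-4}-0.02>1/20$, one such realization satisfies the first required inequality. Markov's inequality gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{iff}]
The upper bound and both sufficiency statements follow from Proposition~\ref{upper}. If $\Phi(\N)=\infty$ and $d$ is fixed, then $\surd n\,r_N\to\infty$, and Proposition~\ref{lower} with $\rho=cr_N$ completes (a).

In (b), the same choice of $\rho$ gives $\Pa(\|\tm-\hm\|\ge\rho/2)\ge3/100$, which proves the lower bound. Suppose that $d/\Phi(\cL_N)^3$ does not tend to infinity. Along a subsequence we may then take $\rho=x_0/\surd n$ with a constant $x_0>0$. The bounded Lipschitz function $f\mapsto\min\{1,(2\|f\|/x_0-1)_+\}$ has expectation at least $1/20$ at $\surd n\,(\tm-\mu_N)$, and at most $1/50$ at $X_N$. The procedure is therefore not lossless.
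\end{proof}

\begin{proof}[Proof of Proposition~\ref{linear}]
Let $\Lambda_1,\dots,\Lambda_J$ be the tents of height one on the intervals $[(j-1)/J,j/J]$, with peaks at $x_1,\dots,x_J$.

(a) Fix $J\ge320$, and put $\theta=C_2\,\omega(1)/2$ and $\tau^2=J/(2n)$. With independent standard normal $\eta_j$ and $\xi_k$, take $g=\theta\tau\sum_j\eta_j\Lambda_j$ and $Y_k=g+\theta\xi_k$. As $\omega(h)\ge h\omega(1)$, this population is in $\cY_2$ with probability tending to one. Arguing as in Step 3 above, the posterior precision of $\eta$ is $I+K$, where $\mathrm{tr}\,K\le n\tau^2=J/2$ because no curve is read twice. Some $\eta_j$ thus has posterior variance at least $1/2$, so that $\Pa(\|\tm-g\|\ge\theta\tau/2)\ge0.4$. Also $\Pa(\|\mu_N-g\|\ge\theta\tau/4)\le32/J\le0.1$. For large $n$, some population in $\cY_2$ therefore has $\surd n\,\|\tm-\mu_N\|\ge\theta(J/32)^{1/2}$ with probability at least $1/4$. Since $J$ is arbitrary, (a) follows.

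(b) By scaling, take $C_2=1$, and suppose that the risk is at most $K/\surd n$. Let $J$ be the largest integer for which $\sigma=J^{-\beta}/2\ge2K/\surd n$. Then $J\asymp n^{1/(2\beta)}$, and the risk is at most $\sigma/2$. Any population $Y_k=\sum_jy_{kj}\Lambda_j$ with $\max_j|y_{\cdot j}|_2\le\sigma$ lies in $\cY_2$, since $2\sigma\min(1,Jh)\le h^\beta$.

Let $\alpha_{kj}$ be the output at $x_j$ when $Y_k=\Lambda_j$ and all other curves vanish. At most $nd$ of these random numbers are nonzero. Let $\epsilon_j$ be independent random signs. First take $y_{kj}=\sigma\epsilon_j$. Multiplying the error at $x_j$ by $\epsilon_j$ and averaging over the signs gives $\E|\sum_k\alpha_{kj}-1|\le1/2$. Hence $\E\sum_{k,j}|\alpha_{kj}|\ge J/2$.

Next take $y_{kj}=\sigma\surd N\,\epsilon_j1_{k=k_j}$, where the $k_j$ are independent and uniform on $U$. Here $\|\mu_N\|\le\sigma$, and averaging over the signs gives $\surd N\,\E\max_j|\alpha_{k_jj}|\le3/2$. A maximum is at least the average of the nonzero terms. Using Jensen's inequality conditionally on the $\alpha_{kj}$, we find
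\[
\E\max_j|\alpha_{k_jj}|\ge\E\sum_j\frac{|\alpha_{k_jj}|}{1+\#\{i\ne j:\alpha_{k_ii}\ne0\}}\ge\frac{\E\sum_{k,j}|\alpha_{kj}|}{N+nd}.
\]
Thus $N+nd\ge J\surd N/3$. Since $n\le N\le n/\lambda$, we obtain $d\ge J/(3\surd n)-1/\lambda$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bands}]
Here $n_h\asymp n$ and $w_k\asymp1/n$. Let $u=2^{m+1}-2>b$, so that $\Pi_u$ retains the coarse part and the blocks $i\le m$.

Leave aside the terms in $\bar Y_h$ for the moment. Block $i$ of $X^*$ is then a sum of at most $q+2$ processes of the form $\surd n\sum_{k\in s}w_ko_k\epsilon_k\zeta^i_{kj}$, with constants $|o_k|\le1$ and possibly $\epsilon'_k$ in place of $\epsilon_k$. Given $s$, their summands are independent and centred. The argument for (\ref{fluct}) bounds the expected norm of this block by $C(\Phi_i+Z_i)$, which is summable uniformly in $N$.

The term in $\bar Y_h$ is the product of an $O_P(1)$ scalar and $\sum_{k\in s_h}w_k\check Y_k$. Proposition~\ref{upper}, applied to the curves $Y_k1_{k\in U_h}$, shows that this function is within $o_P(1)$ of $N^{-1}\sum_{k\in U_h}Y_k$, whose modulus is at most $C_2\,\omega$. Consequently, for every $\varepsilon>0$,
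\begin{equation}\label{boot}
\lim_{m\to\infty}\limsup_{N\to\infty}\Pa(\|X^*-\Pi_uX^*\|>\varepsilon)=0 .
\end{equation}

Now fix $m$, and let $y_k$ and $\check y_k$ be the vectors of values of $Y_k$ and $\check Y_k$ at the multiples of $2^{-u}$. By Assumption 6, $\E\sum_{k\in s}|y_k|^{2+\delta}=O(n)$, so $\max_{k\in s}|y_k|=o_P(\surd n)$. With probability tending to one there is thus no clipping in the blocks $i\le m$, and we may ignore it. Given $s$, the $\check y_k$ are then independent, with means $y_k$, covariance matrices $Q_k$ say, and moments of order $2+\delta$ at most $C|y_k|^{2+\delta}$. On the same grid, $(2q)^{-1/2}(\zeta_{k1}-\zeta_{k2})$ is centred, has covariance $Q_k$, and satisfies the same moment bound.

Let $\Sigma_h$ be the covariance matrix of the $y_k$ in $U_h$, and let $\bar Q_h$ be the average of the $Q_k$ over $U_h$. Apply the weak law of large numbers given $s$, and then (\ref{lln}). If $q\ge2$, the covariance matrix of $X^*$ on the grid, given the data, is
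\[
\sum_h\frac{nN_h^2}{N^2n_h}\big\{(1-f_h)(\Sigma_h+\bar Q_h)+f_h\bar Q_h\big\}+o_P(1).
\]
The same is true if $q=1$, because then $f_h\to0$. The terms in $\Sigma_h$ add up to the covariance of $X_N$, up to $o(1)$. The others add up to $nN^{-1}\sum_{k\in U}w_kQ_k$, which tends to the covariance of $W_d$ by the proof of Proposition~\ref{clt}. The conditional Lyapunov sum is $O_P(n^{-\delta/2})$.

With (\ref{boot}), this shows that the conditional law of $X^*$ converges weakly, in probability, to that of $X+W_d$. The norm of a nonzero centred Gaussian element of $C[0,1]$ has a continuous distribution function (Tsirelson, 1975). The coverage statement now follows from Proposition~\ref{clt}(b) and Lemma 23.3 of van der Vaart (1998).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro, E., Cand\`es, E. J., Helgason, H. \& Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \textit{Ann. Statist.} \textbf{36}, 1726--1757.

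Berger, M., Hermann, P. \& Holzmann, H. (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Billingsley, P. (1968). \textit{Convergence of Probability Measures}. Wiley.

Boistard, H., Lopuha\"a, H. P. \& Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. \textit{Ann. Statist.} \textbf{45}, 1728--1758.

Cai, T. T. \& Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \textit{Ann. Statist.} \textbf{39}, 2330--2355.

Cardot, H., Degras, D. \& Josserand, E. (2013). Confidence bands for Horvitz--Thompson estimators using sampled noisy functional data. \textit{Bernoulli} \textbf{19}, 2067--2097.

Cardot, H., Goga, C. \& Lardin, P. (2013). Uniform convergence and asymptotic confidence bands for model-assisted estimators of the mean of sampled functional data. \textit{Electron. J. Statist.} \textbf{7}, 562--596.

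Cardot, H., Goga, C. \& Lardin, P. (2014). Variance estimation and asymptotic confidence bands for the mean estimator of sampled functional data with high entropy unequal probability sampling designs. \textit{Scand. J. Statist.} \textbf{41}, 516--534.

Cardot, H. \& Josserand, E. (2011). Horvitz--Thompson estimators for functional data: asymptotic confidence bands and optimal allocation for stratified sampling. \textit{Biometrika} \textbf{98}, 107--118. arXiv:0912.3891.

Han, Q. \& Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. \textit{Ann. Statist.} \textbf{49}, 459--485. Corrections, arXiv:2612.17738.

Heinrich, S. (2024). Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. \textit{J. Complexity} \textbf{82}, 101823.

Heinrich, S. \& Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. \textit{J. Complexity} \textbf{15}, 317--341.

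Hoel, H. \& Krumscheid, S. (2019). Central limit theorems for multilevel Monte Carlo methods. \textit{J. Complexity} \textbf{54}, 101407.

Lugosi, G. \& Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \textit{Found. Comput. Math.} \textbf{19}, 1145--1190.

Oskolkov, K. I. (1977). Approximation properties of summable functions on sets of full measure. \textit{Math. USSR Sb.} \textbf{32}, 489--514.

Rhee, C.-H. \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \textit{Oper. Res.} \textbf{63}, 1026--1043.

S\"arndal, C.-E., Swensson, B. \& Wretman, J. (1992). \textit{Model Assisted Survey Sampling}. Springer.

Talagrand, M. (2014). \textit{Upper and Lower Bounds for Stochastic Processes}. Springer.

Traub, J. F., Wasilkowski, G. W. \& Wo\'zniakowski, H. (1988). \textit{Information-Based Complexity}. Academic Press.

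Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \textit{Theory Probab. Appl.} \textbf{20}, 847--856.

van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. \& Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
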